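# Minimax Mixed Membership Estimation in the Two-Path Partial Correlation Network Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax rate for estimating mixed memberships from a Gaussian panel generated by a well-conditioned two-path partial correlation network (2PPCN). The rate is attained in polynomial time, for all units simultaneously, with unknown sociabilities and one pure unit per group. Existing bounds contain the term $N/T$ and require more periods than units. We show that this term is not intrinsic: beyond a critical sample size the optimal error falls exponentially in $T$, until it reaches the rate for an observed network. When the degree is of order $N^\alpha$ with $\alpha<1/2$, we obtain the sample size needed for consistency with its exact constant. It can be far smaller than $N$.

**Keywords:** partial correlation network, mixed membership estimation, minimax rate, high-dimensional panel, phase transition

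## 1 Introduction

The units of a large panel often form groups that the econometrician does not observe. Such groups can be learned from shared parameters (Bonhomme & Manresa 2015) or from the dependence between the series. Brownlees et al. (2022) take the second route and let a stochastic block model generate the partial correlation network. Each of their units belongs to one group.

Xu (2026) allows mixed memberships, in the sense of Airoldi et al. (2008). In Xu's 2PPCN model, memberships decide which partial correlations are nonzero and sociabilities decide how large they are. Theorem 4 of that paper bounds the mean squared membership error by

$$
O_p\Big(D^2K\Big(\frac{\log N}{d}+\frac NT\Big)\Big), \tag{1}
$$

where $d$ is the order of the expected degree. For comparable units $D^2$ is of order $N$, so (1) does not tend to zero. Even without $D^2$, the bound needs $T\gg N$. The theorem also assumes that the vertex search and the scaling step are stable.

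We replace (1) by the minimax rate. With $J$ the explicit quantity in (2) below, Theorem 1 bounds the largest squared error over all units by $(\log N)^C/J$, without stability assumptions. Theorem 2 shows that no estimator has mean squared error of smaller order than $\min(1,1/J)$. For example, let $d=N^{1/3}$ and let the partial correlations have scale $1/d$. Consistency then begins at $T=\frac13N^{2/3}\log N$. The observed-network rate $1/d$ is reached, up to logarithms, at $T=\frac43N^{2/3}\log N$. A bound containing $N/T$ needs $T$ of order $N^{4/3}$ for that accuracy.

The estimator looks only at a tail of the sample covariances or sample concentrations. This nonlinear step mixes the two paths of the model and destroys the rank-$K$ structure on which spectral methods rely. We restore that structure with two transforms whose expectations differ exactly by the product of the sociabilities.

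Three lines of work are close to ours. The first estimates mixed memberships from observed networks (Mao et al. 2021, Jin, Ke & Luo 2024, Ke & Wang 2025, Park & Arroyo 2026) or from a mean matrix (Qing 2026). For one observed network the optimal squared error is $1/d$ up to logarithms (Jin & Ke 2017), which is the large-$T$ end of our rate. The second recovers pure memberships when the network is hidden (Schaub et al. 2020, Brownlees et al. 2022). The third transforms a matrix entrywise before computing eigenvectors (Deshpande & Montanari 2016, Perry et al. 2018, Fan & Montanari 2019), and we borrow that idea. Our consistency threshold has the form of the sparse mixture boundary of Ingster (1997) and Donoho & Jin (2004). We know of no earlier minimax rate for mixed memberships in a partial correlation network.

Section 2 contains the model, the algorithm and the theorems. Section 3 applies them to polynomially growing degrees, and Section 4 concludes. All proofs are in the supplementary material.

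## 2 Methodology

### 2.1 The Two-path Partial Correlation Network

Write $p=d/N$, $\ell=\log(N/d)$ and $L=\log N$. The rows of $\Pi\in\mathbb R^{N\times K}$ are probability vectors $\pi_i$. Let $\Theta=\operatorname{diag}(\theta_i)$, $\Phi=\operatorname{diag}(\varphi_i)$ and $P=p\,\Theta\Pi B\Pi^\top\Theta$.

**Definition 1** (2PPCN). For $i<j$ draw, all independently,

$$
A_{ij}\sim \mathrm{Bernoulli}(P_{ij}),\qquad \omega_{ij}\sim \mathrm{Beta}(\varphi_i\varphi_j,\,1-\varphi_i\varphi_j),
$$

where $\mathrm{Beta}(1,0)$ is the point mass at one. Put $W_{ij}=W_{ji}=A_{ij}\omega_{ij}$ and $W_{ii}=0$. The concentration matrix $\Lambda$ has off-diagonal part $W$.

The second Beta parameter is the one that gives $\mathbb E\omega_{ij}=\varphi_i\varphi_j$, as Theorem 1 of Xu (2026) requires. Our results hold for every admissible $\varphi$, so they also cover uniformly distributed sociabilities. Fix $K\ge2$ and $C_0\ge4K$.

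**Assumption 1.**

1. $\theta_i\in[1/C_0,C_0]$, $\varphi_i\in[1/C_0,1]$, $P_{ij}\le1$ and $L\le d\le N/5$.
2. $B$ is symmetric and entrywise nonnegative, with unit diagonal and $\lambda_{\min}(B)\ge1/C_0$.
3. $\lambda_{\min}(\Pi^\top\Pi/N)\ge1/C_0$, and every group has a pure unit.

Xu (2026) leaves the diagonal of $\Lambda$ unspecified. A minimax statement needs a complete model, and we take the diagonal to be constant.

**Assumption 2.** $\Lambda=\kappa^{-1}I+W$ with $0<\kappa\le C_0/d$. If this matrix is not positive definite, it is replaced by $\kappa^{-1}I$. Given $\Lambda$, the vectors $Y_1,\dots,Y_T$ are independent $\mathcal N(0,\Lambda^{-1})$.

The partial correlations are then $-\kappa W_{ij}$. The bound on $\kappa d$ keeps the condition number of $\Lambda$ bounded, a property on which the proof of (1) also relies. The replacement has probability at most $2e^{-2d}$ (Lemma A.1).

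### 2.2 Algorithm

Let $\mu=\kappa\sqrt T$, the signal-to-noise ratio of a link of full weight. If $\mu^2>2\ell$, the algorithm keeps only the first $\lfloor2\ell/\kappa^2\rfloor$ periods and calls this number $T$. Let $X=\kappa^{-1/2}[Y_1,\dots,Y_T]^\top$ and $S=X^\top X$. Define

$$
(n,y)=\begin{cases}(T-N,\ n^{3/2}S^{-1})&\text{if }T\ge4N\text{ and }\kappa^2N\le1/4\quad\text{(inverse case)},\\ (T,\ -n^{-1/2}S)&\text{otherwise}\quad\text{(direct case)},\end{cases}
$$

and $\nu=\kappa\sqrt n$. The matrix $y^{(i)}$ is computed by the same formula, with the same $n$, after deleting column $i$ of $X$.

Two transforms are used when $\nu\ge1$. Fix a smooth probability density $f_0$ on $\mathbb R$ supported in $[0,1]$. Write $(\mathcal AF)(x)=xF(x)-F'(x)$ and set

$$
t=\min\{2\nu,\ \ell/\nu+\nu/2\},\qquad f(x)=f_0(L(x-t)),
$$

$$
F_1=\mathcal A^2f,\qquad F_2=\nu^{-1}\mathcal AF_1-\mathcal A(F_1')+\nu^{-1}\mathcal A^2(F_1').
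$$

With $\zeta\sim\mathcal N(0,1)$ and $\omega\sim\mathrm{Beta}(s,1-s)$, let

$$
h_k(m)=\mathbb EF_k(m+\zeta),\qquad g(s)=\mathbb Eh_1(\nu\omega),\qquad s\in[C_0^{-2},1].
$$

Functions act on matrices entrywise. For symmetric $H$, the matrix $[H]_r$ is obtained by setting the diagonal to zero and then keeping the $r$ eigenvalues largest in absolute value. Put $\bar p=C_0^2p$, an upper bound on the entries of $P$. An undefined step returns an arbitrary admissible value.

**Algorithm 1** (Tail-SCORE). *Input:* the panel and $K,d,\kappa,C_0$. For each unit $i$, carry out steps 1–3, with $j,l\ne i$.

1. If $\nu<1$, put $\tilde\Omega=[y^{(i)}/\nu]_K$ and $z_j=y_{ij}/\nu$.
2. If $\nu\ge1$, proceed as follows.
   - For $k=1,2$, let $\tilde M_k$ be $[F_k(y^{(i)})]_{K\lceil L^2\rceil}$ with entries clipped to $[0,\bar p\max g]$.
   - Let $\tilde\varphi_j^2$ be $(\tilde M_2\tilde M_1\tilde M_2)_{jj}/(\tilde M_1\tilde M_2\tilde M_1)_{jj}$, clipped to $[C_0^{-2},1]$.
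   - Let $\hat\varphi_i$ be the multiple of $1/N$ in $[1/C_0,1]$ nearest to $\big(\sum_jF_2(y_{ij})/\tilde\varphi_j\big)\big/\sum_jF_1(y_{ij})$.
   - Put $\tilde\Omega_{jl}=\tilde M_{1,jl}/g(\tilde\varphi_j\tilde\varphi_l)$ and $z_j=F_1(y_{ij})/g(\hat\varphi_i\tilde\varphi_j)$.
3. Clip the entries of $\tilde\Omega$ to $[0,\bar p]$. Let $\tilde U$ hold its eigenvectors for the $K$ eigenvalues largest in absolute value. Row $i$ of $\hat\Omega$ is $\tilde U\tilde U^\top z$, with a zero inserted in position $i$.

*Output:* Algorithm 2 applied to $\hat\Omega$ with $m=1$.

**Algorithm 2** (Memberships). *Input:* an $N\times N$ matrix $\hat\Omega$ with rows $\hat\Omega_i$, and an integer $m\ge1$.

1. Put $\hat r_i=\sqrt N\,\hat\Omega_i/\sum_j\hat\Omega_{ij}$. Let $\rho_i$ be the radius of the smallest closed ball centred at $\hat r_i$ that contains $m$ of these points, including $\hat r_i$.
2. For $k=1,\dots,K$, let $\hat v_k$ be the point $\hat r_i$ that maximizes $\|\hat Q\hat r_i\|-2\rho_i$, where $\hat Q$ projects onto the orthogonal complement of $\hat v_1,\dots,\hat v_{k-1}$.
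3. Put $\hat V=[\hat v_1,\dots,\hat v_K]$, $\hat Z=\hat\Omega\hat V(\hat V^\top\hat V)^{-1}$ and $\hat G=\hat Z^+\hat\Omega(\hat Z^+)^\top$, where $+$ denotes the pseudoinverse.

*Output:* the probability vectors with $\hat\pi_{ik}\propto\max\{0,\hat Z_{ik}\hat G_{kk}^{1/2}\}$.

Both algorithms use polynomially many matrix operations and evaluations of $F_1$, $F_2$ and $g$. Algorithm 2 combines the simplex geometry of Mixed-SCORE (Jin 2015, Jin, Ke & Luo 2024) with successive projection (Gillis & Vavasis 2014). Its neighbourhood penalty is in the spirit of Jin, Ke, Moryoussef et al. (2024). Algorithm 1 uses spectral truncation as in Chatterjee (2015) and a leave-one-out pilot as in Gao et al. (2017).

### 2.3 Theory

Constants $c,C>0$ depend only on $K$, $C_0$ and the fixed function $f_0$, and $N$ is sufficiently large. With $O$ ranging over permutation matrices, the losses are

$$
\mathcal L=\min_O\frac1N\sum_i\|\hat\pi_i-O\pi_i\|^2\ \le\ \mathcal L_\infty=\min_O\max_i\|\hat\pi_i-O\pi_i\|^2 .
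$$

#### 2.3.1 Consistency in Population

The first lemma shows that Algorithm 2 is exact in population and stable under perturbation. It takes the place of Assumptions 3–5 of Xu (2026).

**Lemma 1.** *Let Assumption 1 hold, with at least $2m-1$ pure units per group. Let $\Omega$ be $P$ or $\Phi P\Phi$. For any $\hat\Omega$, put $e_i=\|\hat\Omega_i-\Omega_i\|/(p\sqrt N)$. Let $\bar e$ be the root mean square of the $e_i$ and $e_{(m)}$ the $m$-th largest. After one relabelling of the groups, Algorithm 2 satisfies*

$$
\|\hat\pi_i-\pi_i\|\le C(e_i+\bar e+e_{(m)})\quad\text{for all }i .
$$

The second lemma separates the two paths. Define $M_1=\big(P_{ij}\,g(\varphi_i\varphi_j)\big)_{i,j}$ and $M_2=\Phi M_1\Phi$.

**Lemma 2.** *Let Assumption 1 hold and $\nu\ge1$. For $k=1,2$ we have $h_k(0)=h_k'(0)=0$, and $\mathbb Eh_k(\nu W_{ij})=M_{k,ij}$ for $i\ne j$. Moreover,*

$$
(M_2M_1M_2)_{jj}=\varphi_j^2\,(M_1M_2M_1)_{jj}.
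$$

Thus $M_1$ and $M_2$ determine $\varphi$, then $P$, and then $\Pi$.

#### 2.3.2 Bounding the Deviation

Define

$$
J=J(\mu)=\begin{cases}\dfrac{d^2}{N}\min(1,\mu^2)\,e^{\mu^2},&\mu^2\le\frac23\ell,\\[2mm] d\exp\Big\{-\dfrac{(2\ell-\mu^2)^2}{8\mu^2}\Big\},&\frac23\ell\le\mu^2\le2\ell,\\[2mm] d,&\mu^2\ge2\ell.\end{cases} \tag{2}
$$

**Theorem 1** (Upper bound). *Under Assumptions 1 and 2, for every $T\ge1$, Algorithm 1 satisfies*

$$
\mathcal L_\infty\le\frac{(\log N)^C}{J}
$$

*with probability at least $1-e^{-c\log^2N}$.*

**Theorem 2** (Lower bound). *Let Assumption 2 hold, with $L^2\le d\le N/5$, $T\ge1$, $\Theta=I$, $B=(I+\mathbf 1\mathbf 1^\top)/2$ and any $\varphi\in[1/C_0,1]^N$. For every estimator, even one that knows these quantities, there is a $\Pi$ satisfying Assumption 1, with at least $N/(4K)$ pure units per group, such that*

$$
\mathbb P\big(\mathcal L\ge c\min\{1,1/J\}\big)\ge c .
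$$

*For $L\le d<L^2$ the same holds with $1/d$ in place of $\min\{1,1/J\}$.*

Hence $\min(1,1/J)$ is the minimax rate for both losses, up to logarithmic factors, for all $(T,d,\kappa)$ allowed by the assumptions.

The last theorem dispenses with Assumption 2. It allows any diagonal and any serial dependence.

**Theorem 3** (General panels). *Let Assumption 1 hold, with at least $2m-1$ pure units per group, and let $\Lambda$ be positive definite. For a covariance estimate $\hat\Sigma$, put $\eta=\|\Lambda^{1/2}\hat\Sigma\Lambda^{1/2}-I\|$. With probability at least $1-2N^{-2}$, Algorithm 2 applied to $[\hat\Sigma^{-1}]_K$ satisfies*

$$
\mathcal L\le C\,\frac Nm\Big(\frac1d+\frac{\|\Lambda\|^2}{d^2}\,\eta^2\Big).
$$

### 2.4 Discussion

The intuition for (2) is that $y_{ij}$ behaves like $\mu W_{ij}$ plus standard Gaussian noise. For $\mu\le1$, averaging is efficient and the rate is $N/(d^2\kappa^2T)$. For larger $\mu$, links are overrepresented in the upper tail, which gives the factor $e^{\mu^2}$. At $\mu^2=2\ell$ the strongest links stand out from the non-links, and the randomness of the network becomes the limiting factor.

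Suppose that $\|\Lambda\|=O(d)$ and $\eta=O_p(\sqrt{N/T})$, the covariance rate that Xu (2026) invokes for mixing panels. Theorem 3 with $m=1$ then gives (1) without the logarithm. With $m$ of order $N$ it also removes $D^2$. Under Assumption 2 and with $m$ of order $N$, it gives $O_p(1/d+N/(d^2\mu^2))$. This matches Theorem 2 up to constants when $d\ge L^2$ and either $\mu=O(1)$ or $\mu^2\ge N/d$.

All our results keep $K$ fixed and the degree parameters comparable. Theorem 1 also needs independent Gaussian periods and a constant diagonal, and its estimator takes $d$ and $\kappa$ as inputs. We have not optimized its power of $\log N$, and we make no claim about performance in small panels.

## 3 Application

We apply the theorems to networks whose degree grows as a power of $N$.

**Corollary 1** (Sharp threshold). *Let $d=N^\alpha$ with $0<\alpha<1/2$, let $\kappa\le C_0/d$, and suppose $\kappa^2T/\log N\to\tau\in(0,\infty)$. Define*

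$$
\tau^*(\alpha)=\begin{cases}2(1-\sqrt\alpha)^2,&0<\alpha\le1/4,\\ 1-2\alpha,&1/4\le\alpha<1/2.\end{cases}
$$

*If $\tau>\tau^*(\alpha)$, Algorithm 1 has $\mathcal L_\infty\to0$ in probability, uniformly under Assumptions 1 and 2. If $\tau<\tau^*(\alpha)$, no estimator is uniformly consistent, even for $\mathcal L$.*

For $\kappa=1/d$, the critical length of the panel is $\tau^*(\alpha)N^{2\alpha}\log N=o(N)$. The sample covariance matrix is singular there, so the estimator behind (1) is not defined. Also $\tau^*(\alpha)<2(1-\alpha)$, so consistency begins strictly before the level $\mu^2=2\ell$ at which individual links stand out.

## 4 Conclusion

In the well-conditioned Gaussian 2PPCN model, mixed memberships can be estimated at the rate $\min(1,1/J)$ and no faster, up to logarithmic factors. The term $N/(d^2\kappa^2T)$ describes only the regime of weak individual links. Serial dependence in the tail regime, a growing number of groups and adaptation to $(d,\kappa)$ remain open.

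---

# Supplementary Material

## Notation and standard results

The spectral norm is $\|\cdot\|$. Column $i$ of $X$ is $X_i$, the other columns form $X_{-i}$, and $S_{-i}=X_{-i}^\top X_{-i}$. Row $i$ of $W$, written as a column, is $W_i$; its zero $i$-th entry is dropped when dimensions require. For $W$, $P$, $\Omega$ and $M_k$, a superscript $(i)$ deletes row and column $i$. We write $\xi\prec x$ if $\mathbb P(|\xi|>L^Cx)\le e^{-cL^2}$. This relation survives a union bound over $N^C$ events.

Besides the inequalities of Bernstein, Borell–TIS, Pinsker and Weyl, we use the following results.

**(R1)** Let $E$ be symmetric $N\times N$, with independent centred entries on and above the diagonal, $|E_{ij}|\le1$ and $\mathbb EE_{ij}^2\le Cp$. Then $\mathbb P(\|E\|>C'\sqrt d+u)\le Ne^{-cu^2}$ (Bandeira & van Handel 2016, Corollary 3.12 and Remark 3.13).

**(R2)** A standard Gaussian $T\times k$ matrix satisfies each of $\sigma_{\max}\le\sqrt T+\sqrt k+u$ and $\sigma_{\min}\ge\sqrt T-\sqrt k-u$ with probability at least $1-e^{-u^2/2}$ (Davidson & Szarek 2001, Theorem II.13). For $T\ge k\ge2$ and $x\ge1$, Proposition A.3 of Halko et al. (2011) gives

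$$
\mathbb P\big(\sigma_{\min}\le (T-k+1)/(ex\sqrt T)\big)\le x^{-(T-k+1)}.
$$

**(R3)** Let $x,x^*$ be independent copies of a centred Gaussian vector, and let $G$ be a bounded $C^1$ map into a finite-dimensional normed space. For $q\ge1$,

$$
\|G(x)-\mathbb EG(x)\|_{L^q}\le\tfrac\pi2\|DG(x)[x^*]\|_{L^q}
$$

(Pisier 1986, Theorem 2.2). The proof integrates along the arc $x\cos a+x^*\sin a$. It therefore suffices that $G$ is $C^1$ on an open set that almost surely contains this arc.

**(R4)** Let $(c_{ij})$ be a symmetric $N\times N$ array, let the $\zeta_{ij}$ be independent standard normals, and let $q\ge L$. The spectral norm of $(c_{ij}\zeta_{ij})$ has $L^q$ norm at most $C\sqrt q\max_i(\sum_jc_{ij}^2)^{1/2}$. This follows by integrating the tail bound in Tropp (2012, Theorem 1.5).

**(R5)** If $H$ is symmetric with zero diagonal and $\operatorname{rank}M\le r$, then $\|[H]_r-M\|_F\le\sqrt{8r}\,\|H-M\|$. Indeed, the difference has rank at most $2r$ and norm at most $2\|H-M\|$.

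Minimizing a quadratic shows that (2) can be written as

$$
J(\mu)=\min(1,\mu^2)\;d\,\exp\Big(\min_{0\le\beta\le1}\big\{\tfrac12\beta(1+\beta)\mu^2-\beta\ell\big\}\Big). \tag{A1}
$$

So $J\le d$, and the exponent is nondecreasing and 1-Lipschitz in $\mu^2$. Since $\ell\ge\log5>3/2$, the range $\mu\le1$ lies in the first branch of (2).

Under Assumption 1, the matrices $P$, $\Phi P\Phi$ and their versions with one unit deleted are positive semidefinite of rank $K$. Their nonzero eigenvalues lie in $[cd,Cd]$, and their diagonal entries are at least $cp$.

## Appendix A. Proof

### A.1 Population results and Theorem 3

**Proof of Lemma 1.** The algorithm is invariant to scaling. We may therefore take $\Omega=\Theta_0\Pi B\Pi^\top\Theta_0/N$, where $\Theta_0$ is $\Theta$ or $\Phi\Theta$. Then $\|\hat\Omega_i-\Omega_i\|=e_i/\sqrt N$ and $\|\hat\Omega-\Omega\|_F=\bar e$. We may also assume that $\delta=\bar e+e_{(m)}$ is below a small constant, since otherwise the claim is trivial.

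Put $b=B\Pi^\top\Theta_0\mathbf 1/N$. Its entries satisfy $C\ge b_k\ge cN^{-1}\sum_j\pi_{jk}^2\ge c$. Define

$$
V=\Theta_0\Pi B\operatorname{diag}(b)^{-1}/\sqrt N,\qquad Z=\Theta_0\Pi\operatorname{diag}(b)/\sqrt N .
$$

Both have singular values in $[c,C]$, and $\Omega=ZV^\top$. The row sums of $\Omega$ lie in $[c,C]$. The population points are $r_i=\sum_kw_{ik}v_k$, where the $v_k$ are the columns of $V$ and $w_{ik}=\pi_{ik}b_k/(\pi_i^\top b)$. Finally,

$$
G=Z^+\Omega(Z^+)^\top=\operatorname{diag}(b)^{-1}B\operatorname{diag}(b)^{-1},\qquad \sqrt N\,Z_{ik}G_{kk}^{1/2}=\Theta_{0,ii}\,\pi_{ik}. \tag{A2}
$$

Call $i$ good if $e_i\le e_{(m)}$. A good unit has $\|\hat r_i-r_i\|\le C\delta$. At most $m-1$ units are not good. Hence any $m$ points include a good one. Also, each group has $m$ good pure units, and these have $\rho_i\le C\delta$.

Suppose that the points selected so far, fewer than $K$, are within $C\delta$ of distinct vertices. Let $Q$ project onto the orthogonal complement of those vertices, so that $\|\hat Q-Q\|\le C\delta$. Put $a=\max_k\|Qv_k\|\ge c$. Let $i$ be selected next, and let $j$ be good with $\|\hat r_i-\hat r_j\|\le\rho_i$. Comparison with the good pure units gives

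$$
a-C\delta\le\|\hat Q\hat r_i\|-2\rho_i\le\|Qr_j\|+C\delta-\rho_i\le a+C\delta-\rho_i .
$$

Thus $\rho_i\le C\delta$, and

$$
C\delta\ge a^2-\|Qr_j\|^2=\sum_kw_{jk}\big(a^2-\|Qv_k\|^2\big)+\sum_{k<l}w_{jk}w_{jl}\|Q(v_k-v_l)\|^2 .
$$

By the first sum, the vertices already selected carry weight at most $C\delta$. For two unselected vertices we have $\|Q(v_k-v_l)\|\ge c$. By the second sum, one unselected vertex therefore carries weight at least $1-C\delta$, and $\hat r_i$ is within $C\delta$ of it.

By induction, $\|\hat V-V\|\le C\delta$ after relabelling. It follows that $\sqrt N\|\hat Z_i-Z_i\|\le C(e_i+\delta)$, then $\|\hat Z-Z\|_F\le C\delta$, and then $\|\hat G-G\|\le C\delta$. The claim follows from (A2). □

**Proof of Lemma 2.** For smooth compactly supported $F$, Gaussian integration by parts gives $\mathbb E(\mathcal AF)(m+\zeta)=m\,\mathbb EF(m+\zeta)$. Hence

$$
h_1(m)=m^2\,\mathbb Ef(m+\zeta),\qquad h_2(m)=\frac m\nu h_1(m)-m\Big(1-\frac m\nu\Big)h_1'(m).
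$$

Both vanish to second order at zero. With $u(w)=h_1(\nu w)$, we have $h_2(\nu w)=wu(w)-w(1-w)u'(w)$.

For $s<1$, integrating the derivative of $w^s(1-w)^{1-s}u(w)$ over $[0,1]$ yields

$$
\mathbb E\big[\omega(1-\omega)u'(\omega)+(s-\omega)u(\omega)\big]=0 .
$$

This is the Stein identity of the Beta law (Goldstein & Reinert 2013), and it is trivial for $s=1$. Hence $\mathbb Eh_2(\nu\omega)=s\,g(s)$, which gives the expectations. Finally,

$$
M_2M_1M_2=\Phi M_1\Phi M_1\Phi M_1\Phi=\Phi(M_1M_2M_1)\Phi.\qquad\square
$$

**Lemma A.1.** *Let $\mathcal G$ be the event that every row of $W$ has at most $Cd$ nonzero entries and $\|W-\Phi P\Phi\|\le C\sqrt d$. Then $\mathbb P(\mathcal G^c)\le2e^{-2d}$. On $\mathcal G$, if $\kappa\le C_0/d$, then*

$$
(1-C\kappa\sqrt d)I\preceq I+\kappa W\preceq CI .
$$

*Proof.* The matrices $\mathbb EW$ and $\Phi P\Phi$ differ only on the diagonal, by at most $\bar p$. For large $C$, Bernstein's inequality and (R1) bound the failure probability by $2Ne^{-3d}\le2e^{-2d}$. The last claim follows from $0\preceq\Phi P\Phi\preceq CdI$. □

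**Proof of Theorem 3.** Work on $\mathcal G$. There $\|\Lambda\|\ge\lambda_{\max}(W)\ge cd$, so the bound is trivial if $\eta>1/2$. Otherwise $\|\hat\Sigma^{-1}-\Lambda\|\le2\eta\|\Lambda\|$, and removing the diagonal at most doubles this norm. By (R5) with $\Omega=\Phi P\Phi$,

$$
\bar e=\|[\hat\Sigma^{-1}]_K-\Omega\|_F/d\le C(\sqrt d+\eta\|\Lambda\|)/d .
$$

Since $e_{(m)}^2\le N\bar e^2/m$, Lemma 1 completes the proof. □

### A.2 The upper bound

By (A1), discarding periods changes $J$ by a bounded factor. So does passing to $\nu$, because $\kappa^2T\ge\nu^2\ge\max(\kappa^2T-\frac14,\frac34\kappa^2T)$. In this subsection we therefore write $J=J(\nu)$, and we have $\nu^2\le\kappa^2T\le2\ell$.

Since $\mathcal L_\infty\le2$, we may assume $J\ge L^{C_1}$. The constant $C_1\ge20$ is chosen at the end, and no constant in the estimates below depends on it. In particular, $d\ge L^{20}$.

In the direct case, $T<4N$ or $\kappa^2N>1/4$. If also $\nu<1$, either condition gives $J\le ed^2\nu^2/N\le4eC_0^2$, which is excluded. So $\nu\ge1$, and then either condition gives $\kappa^2N>1/4$. Thus

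$$
\nu\ge1\quad\text{and}\quad d\le2C_0\sqrt N\qquad\text{in the direct case.} \tag{A3}
$$

For $\nu\ge1$, put

$$
\psi(m)=e^{-(t-m)^2/2},\qquad \psi_1=\psi(\nu),\qquad \Delta=N\psi(0).
$$

We have $\nu\le t\le\sqrt{8L}$ and

$$
J=(d\psi_1)^2/\Delta,\qquad 1\le d\psi_1\le\Delta\le d^2\le Cn . \tag{A4}
$$

The identity follows by substituting the two values of $t$. The inequality $d\psi_1\le\Delta$ is equivalent to $t\le\ell/\nu+\nu/2$. The others follow from $J\ge1$, $\psi_1\le1$ and $n\ge\kappa^{-2}$.

**Lemma A.2.** *Let $\nu\ge1$ and $F\in\{F_1,F_2\}$.*

1. *$F$ is supported in $[t,t+1/L]$, and $|F|,|F'|\le L^C$. For $m\in[0,\nu]$, $|b|\le1/L$ and $|v-1|\le1/L$, the function $(b,v)\mapsto\mathbb EF(m+b+\sqrt v\,\zeta)$ and its derivatives of order at most two are bounded by $L^C\psi(m)$.*
2. *$L^{-C}\psi_1\le g\le L^C\psi_1$, and $g$ is $L^C\psi_1$-Lipschitz.*
3. *$M_1$ and $M_2$ are within Frobenius distance one of matrices of rank at most $K\lceil L^2\rceil$.*

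*Proof.* (1) The first claims are immediate from the definitions. Since $t\le\sqrt{8L}$, the $\mathcal N(m+b,v)$ density lies between $c\psi(m)$ and $C\psi(m)$ on the support of $F$. Differentiating this density produces factors bounded by powers of $L$.

(2) The upper bound follows from (1), since $\psi\le\psi_1$ on $[0,\nu]$. Next, $h_1\ge0$, and $h_1(\nu w)\ge c\psi_1/L$ for $1-L^{-2}\le w\le1$. For $s<1$, the Beta density is at least $\pi^{-1}\sin(\pi s)(1-w)^{-s}$. Hence $\mathbb P(\omega\ge1-L^{-2})\ge cL^{-2}$ for all $s\in[C_0^{-2},1]$, which gives the lower bound.

The laws $\mathrm{Beta}(s,1-s)$ have monotone likelihood ratios and mean $s$. They can therefore be coupled with $\mathbb E|\omega_s-\omega_{s'}|=|s-s'|$. The Lipschitz bound now follows from (1).

(3) The function $h_1$ is entire. With $\mathrm{He}_k$ the Hermite polynomials, $|h_1^{(k)}(0)|=|\mathbb EF_1(\zeta)\mathrm{He}_k(\zeta)|\le L^C\sqrt{k!}$. On $[0,\nu]$, the Taylor terms of degree at least $L^2$ thus sum to at most

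$$
L^C\sum_{k\ge L^2}(2eL/k)^{k/2}\le N^{-1}.
$$

The moment $\mathbb E\omega^k=s(s+1)\cdots(s+k-1)/k!$ is a polynomial of degree $k$ in $s$. So $g$ is within $N^{-1}$ of a polynomial $\sum_{k<L^2}a_ks^k$. Hence $M_1$ is entrywise within $N^{-1}$ of $\sum_{k<L^2}a_k\Phi^kP\Phi^k$. For $M_2$, multiply on both sides by $\Phi$. □

Fix $W\in\mathcal G$ and let $\Sigma=(I+\kappa W)^{-1}$, the covariance of a row of $X$. Then $X_i=-\kappa X_{-i}W_i+\xi$, where $\xi\sim\mathcal N(0,I_T)$ is independent of $X_{-i}$.

In the inverse case, let $s_i$ be the residual sum of squares from regressing $X_i$ on $X_{-i}$. It is $\chi^2_{T-N+1}$ and independent of $(X_{-i},X_{-i}^\top\xi)$. Direct substitution and block inversion give

$$
(y_{ij})_{j\ne i}=\begin{cases}\nu(S_{-i}/n)W_i-n^{-1/2}X_{-i}^\top\xi&\text{(direct)},\\ (n/s_i)\big(\nu W_i-\sqrt n\,S_{-i}^{-1}X_{-i}^\top\xi\big)&\text{(inverse)}.\end{cases} \tag{A5}
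$$

Let $\mathcal F_i$ be generated by $X_{-i}$, together with $s_i$ in the inverse case. Given $\mathcal F_i$, the vector (A5) is Gaussian. Write its mean as $\nu W_i+b$ and its covariance as $R$. Let $R^\circ=S/n$ in the direct case and $R^\circ=nS^{-1}$ in the inverse case.

**Lemma A.3.** *Let $\nu\ge1$ and $W\in\mathcal G$. With probability at least $1-e^{-L^4}$:*

1. *$\max_j|R_{jj}-1|\le L^3/d$.*
2. *$b=b'+b''$, with $\|b'\|_\infty\le L^4/\sqrt d$ and $\|b''\|\le L$.*
3. *For every $k$, all $k\times k$ principal submatrices of $R$ and $R^\circ$ have norm at most $C(1+kL/n)$.*

*Proof.* In the direct case $R=S_{-i}/n$. For fixed vectors $u,v$, Bernstein's inequality gives

$$
|u^\top(S/n-\Sigma)v|\le CL^2\|u\|\|v\|/\sqrt n
$$

outside probability $e^{-2L^4}$. The identity $\Sigma=I-\kappa W+\kappa^2W\Sigma W$ gives $|\Sigma_{jj}-1|\le C\kappa^2d\le C/d$. Together these prove (1).

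Let $b'$ and $b''$ be $\nu(S/n-\Sigma)W_i$ and $\nu(\Sigma-I)W_i=-\nu\kappa\Sigma WW_i$, with coordinate $i$ deleted. Then $\|b'\|_\infty\le CL^2\kappa\sqrt d$. By (A3),

$$
\|WW_i\|\le\|W-\Phi P\Phi\|\,\|W_i\|+\|\Phi P\Phi W_i\|\le Cd+Cpd\sqrt N\le Cd .
$$

So $\|b''\|\le C\nu\le L$, which proves (2). For (3), apply (R2) with $u^2=4kL+4L^4$ to every set of $k$ columns, and take a union bound.

In the inverse case, $b=(n/s_i-1)\nu W_i$ and $R=(n/s_i)^2\,nS_{-i}^{-1}$. The rows of $X_{-i}$ have concentration matrix $I+\kappa W^{(i)}-\kappa^2W_iW_i^\top$. Hence $(1-\kappa^2W_{ij}^2)/(S_{-i}^{-1})_{jj}$ is $\chi^2_{T-N+2}$. Each chi-squared variable here equals $n(1+O(L^2/d))$ outside probability $e^{-2L^4}$. This gives (1), and (2) with $b''=0$. The last bound in (R2), with $x=e$, gives $\|nS_{-i}^{-1}\|\le\|nS^{-1}\|\le C$ outside probability $e^{-3N}$. This gives (3). □

The next lemma is the main probabilistic step. The entries of $y$ are dependent, and in the direct case $y$ has rank at most $T$. After the transform, they nevertheless concentrate as independent entries would.

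**Lemma A.4.** *Let $\nu\ge1$, $W\in\mathcal G$ and $(F,h)=(F_k,h_k)$. Let $H$ be $F(y)$ with zero diagonal. Conditionally on $W$:*

1. *$\sum_{j\ne i}x_j\{H_{ij}-h(\nu W_{ij})\}\prec\sqrt\Delta$ for every $x\in[-1,1]^{N-1}$ that is a function of $X_{-i}$.*
2. *$\|H-h(\nu W)\|\prec\sqrt\Delta$.*

*Proof.* In Steps 1–3 we condition on $\mathcal F_i$ and assume that $b$ and $R$ satisfy the conclusions of Lemma A.3.

*Step 1: bias.* Let $\mathcal B=\{j:|b_j|>1/L\}$. On this set $|b_j''|>1/(2L)$, so $|\mathcal B|\le4L^4$.

For $j\notin\mathcal B$, Lemma A.2(1) bounds $|\mathbb E[H_{ij}\mid\mathcal F_i]-h(\nu W_{ij})|$ by $L^C\psi_1(d^{-1}+|b_j|)$. If $W_{ij}=0$, then $h'(0)=0$ improves the bound to $L^C\psi(0)(d^{-1}+b_j^2)$. The sum of $|b_j|$ over the at most $Cd$ links is at most $L^C\sqrt d$, and $\|b\|^2\le L^CN/d$. Using (A4),

$$
\sum_{j\ne i}\big|\mathbb E[H_{ij}\mid\mathcal F_i]-h(\nu W_{ij})\big|\le L^C\big(1+\psi_1\sqrt d+\Delta/d\big)\le L^C\sqrt\Delta . \tag{A6}
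$$

*Step 2: sparsity.* Let $I_i=\{j\ne i:y_{ij}\ge t\}$ and $k_0=\lceil L^8\Delta\rceil$. Define

$$
\Xi=\max_{|I|\le k_0,\ I\cap(\mathcal B\cup\{i\})=\emptyset}\ \sum_{j\in I}(y_{ij}-t+1/L).
$$

For $j\notin\mathcal B$, the Gaussian tail bound gives $\mathbb E(y_{ij}-t+1/L)_+\le C\psi(\nu W_{ij})$. Hence $\mathbb E\Xi\le C(\Delta+d\psi_1)\le k_0/(2L)$. Each sum in the maximum has variance at most $Ck_0(1+k_0L/n)$.

If $|I_i|>2k_0$, then $\Xi\ge k_0/L$. The Borell–TIS inequality therefore gives

$$
\mathbb P(|I_i|>2k_0)\le\exp\{-c\min(k_0/L^2,\ n/L^3)\}\le e^{-L^4}.
$$

By (A4), $k_0L/n\le L^C$. So principal submatrices of $R$ of size at most $2k_0$ have norm at most $L^C$. The same holds for $R^\circ$ on the event of Lemma A.3.

*Step 3: one row.* Apply (R3) with $q=L^2$ to $\sum_jx_jF(y_{ij})$. Given $y$, its derivative in an independent $\mathcal N(0,R)$ direction is Gaussian, with variance at most $L^C|I_i|\,\|R_{I_i,I_i}\|$. This is at most $L^C\Delta$ outside probability $e^{-L^4}$, and always at most $N^C$. So the centred sum has $L^q$ norm at most $L^C\sqrt\Delta$. Markov's inequality and (A6) prove (1).

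*Step 4: the matrix.* Now condition only on $W$. Let $Q=I$ in the direct case and $Q=nS^{-1}$ in the inverse case. Put $V=XQ/\sqrt n$, so that $V^\top V=R^\circ$. In both cases the derivative of $y$ in the direction $X^*$ is $-(X^*Q)^\top V-V^\top(X^*Q)$. Hence $DH(X)[X^*]=-(E+E^\top)$, where

$$
E_{ij}=c_{ij}\langle(X^*Q)_i,V_j\rangle,\qquad c_{ij}=F'(y_{ij})\mathbf 1\{i\ne j\}.
$$

Here (R3) applies. In the inverse case $T\ge2N$, so $[X,X^*]$ has full column rank almost surely, and then so does every matrix on the arc.

Fix $X$. By Jensen's inequality, enlarging the covariance of a centred Gaussian vector increases the mean of any convex function. We may thus replace $X^*Q$ by $C\|Q\|$ times a standard Gaussian matrix. The rows of $E$ then become independent. Since $c_{ij}=0$ outside $I_i$, row $i$ has covariance at most

$$
C\|Q\|^2\varrho\,\operatorname{diag}(c_{i1}^2,\dots,c_{iN}^2),\qquad \varrho=\max_i\|R^\circ_{I_i,I_i}\|.
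$$

Enlarging the covariance once more and using (R4), the conditional $L^q$ norm of $\|E\|$ is at most

$$
L^C\|Q\|\big(\varrho\max_i|I_i|\big)^{1/2}.
$$

By Lemma A.3, its proof and Step 2, this quantity is at most $L^C\sqrt\Delta$ outside probability $2Ne^{-L^4}$. By (R2), its $L^{2q}$ norm is at most $N^C$. The Cauchy–Schwarz inequality, (R3) and Markov's inequality give $\|H-\mathbb EH\|\prec\sqrt\Delta$.

Finally, average (A6) over $\mathcal F_i$, using $|F|\le L^C$ on the exceptional event. The symmetric matrix $\mathbb EH-h(\nu W)$ then has absolute row sums at most $L^C\sqrt\Delta$. This bounds its norm and proves (2). □

Lemmas A.3 and A.4 also hold, with the same $n$, $t$ and $F_k$, for a panel of $N-1$ units generated from $W^{(i)}$. The only change is one additional degree of freedom in the chi-squared variables.

The actual columns $X_{-i}$ do not form such a panel, because their law depends on $W_i$. The next lemma removes this dependence. Let $\mathbb Q_i$ be the law of $(W,X_{-i})$ under which $W$ is unchanged and $X_{-i}$ is generated from $W^{(i)}$ alone. Under $\mathbb Q_i$, the vector $W_i$ is independent of $X_{-i}$.

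**Lemma A.5.** *A relation $\xi\prec x$ for a function $\xi$ of $(W,X_{-i})$ holds under $\mathbb P$ whenever it holds under $\mathbb Q_i$.*

*Proof.* Fix $W\in\mathcal G$. Put $\Gamma=(I+\kappa W^{(i)})^{-1}$ and $\gamma=\kappa^2W_i^\top\Gamma W_i\le C\kappa^2d\le1/4$. The rows of $X_{-i}$ have concentration matrix $\Gamma^{-1}$ under $\mathbb Q_i$ and $\Gamma^{-1}-\kappa^2W_iW_i^\top$ under $\mathbb P$. After whitening, the two laws differ in one direction. The likelihood ratio therefore has second moment

$$
\Big(\frac{1-\gamma}{\sqrt{1-2\gamma}}\Big)^T\le e^{T\gamma^2}\le e^{C(\kappa^2T)(\kappa d)^2}\le N^C .
$$

Thus $\mathbb P(\mathcal E)\le\mathbb P(\mathcal G^c)+N^C\mathbb Q_i(\mathcal E)^{1/2}$ for every event $\mathcal E$ determined by $(W,X_{-i})$. □

**Proof of Theorem 1.** Put $\varepsilon=J^{-1/2}$. Let $\Omega=P$ if $\nu\ge1$, and $\Omega=\Phi P\Phi$ otherwise. By Lemma 1 with $m=1$ and a union bound, it suffices to prove for each $i$ that

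$$
\|\hat\Omega_i-\Omega_i\|\prec p\sqrt N\,\varepsilon . \tag{A7}
$$

The diagonal entry contributes at most $\bar p\le Cp\sqrt N\varepsilon$, so we drop it from $\Omega_i$. Steps 1–4 treat $\nu\ge1$, where $\sqrt\Delta=d\psi_1\varepsilon$.

*Step 1: the pilot.* Work under $\mathbb Q_i$. Lemma 2 and (R1) give $\|h_k(\nu W^{(i)})-M_k^{(i)}\|\prec\psi_1\sqrt d\le\sqrt\Delta$. Combine this with Lemma A.4(2), Lemma A.2(3) and (R5). Since clipping cannot increase an entrywise error,

$$
\|\tilde M_k-M_k^{(i)}\|_F\prec d\psi_1\varepsilon .
$$

Divide $M_k^{(i)}$ and $\tilde M_k$ by $p\psi_1$ to obtain $m_k$ and $\tilde m_k$, whose entries lie in $[0,L^C]$. Let

$$
\delta_j^2=N^{-1}\sum_{k=1}^2\sum_l(\tilde m_k-m_k)_{jl}^2,
$$

and let $\bar\delta\prec\varepsilon$ be the root mean square of the $\delta_j$. Replacing $m_k$ by $\tilde m_k$ changes $N^{-2}(m_2m_1m_2)_{jj}$ and $N^{-2}(m_1m_2m_1)_{jj}$ by at most $L^C(\delta_j+\bar\delta)$. By the algebra in Lemma 2, their ratio is $\varphi_j^2$. Lemma A.2(2) and $((P^{(i)})^3)_{jj}\ge cd^2P_{jj}$ give $N^{-2}(m_1m_2m_1)_{jj}\ge L^{-C}$.

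The clipped ratio therefore satisfies $|\tilde\varphi_j-\varphi_j|\le L^C(\delta_j+\bar\delta)$. Using Lemma A.2(2) again,

$$
\Big(\sum_{j\ne i}(\tilde\varphi_j-\varphi_j)^2\Big)^{1/2}\prec\sqrt N\varepsilon,\qquad\|\tilde\Omega-\Omega^{(i)}\|_F\prec d\varepsilon . \tag{A8}
$$

By Lemma A.5, both bounds also hold under $\mathbb P$.

*Step 2: the eigenvectors.* For large $C_1$, (A8) and Weyl's inequality show that the $K$ leading eigenvalues of $\tilde\Omega$ exceed $cd$. The entries of $\tilde\Omega$ lie in $[0,\bar p]$. By the eigenvalue equation, each column $u$ of $\tilde U$ has $\|u\|_\infty\le C/\sqrt N$.

The vector $\Omega_i$ lies in the range of $\Omega^{(i)}$, so $\Omega_i=\Omega^{(i)}v$ with $\|v\|\le Cp\sqrt N/d$. Also $\|(I-\tilde U\tilde U^\top)\Omega^{(i)}\|\le2\|\tilde\Omega-\Omega^{(i)}\|$. Hence $\|(I-\tilde U\tilde U^\top)\Omega_i\|\prec p\sqrt N\varepsilon$. For (A7), it remains to show that

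$$
u^\top(z-\Omega_i)\prec p\sqrt N\varepsilon\quad\text{for each column }u\text{ of }\tilde U. \tag{A9}
$$

*Step 3: the sociability of unit $i$.* Let $x\in[-1,1]^{N-1}$ be a function of $X_{-i}$. Under $\mathbb Q_i$, Bernstein's inequality gives $\sum_jx_j\{h_k(\nu W_{ij})-M_{k,ij}\}\prec\psi_1\sqrt d$. Lemma A.5 and Lemma A.4(1) then give, under $\mathbb P$,

$$
\sum_{j\ne i}x_j\{F_k(y_{ij})-M_{k,ij}\}\prec d\psi_1\varepsilon . \tag{A10}
$$

Put $a_i=\sum_{j\ne i}M_{1,ij}\ge L^{-C}d\psi_1$. Since $M_{2,ij}=\varphi_i\varphi_jM_{1,ij}$, (A8) and (A10) yield

$$
\sum_{j\ne i}F_1(y_{ij})-a_i\prec d\psi_1\varepsilon,\qquad\sum_{j\ne i}F_2(y_{ij})/\tilde\varphi_j-\varphi_ia_i\prec d\psi_1\varepsilon .
$$

For large $C_1$, it follows that $\hat\varphi_i-\varphi_i\prec\varepsilon$.

*Step 4: the row.* For each of the at most $N$ possible values $s$ of $\hat\varphi_i$, the weights $u_j/g(s\tilde\varphi_j)$ are functions of $X_{-i}$. They are bounded by $L^C/(\psi_1\sqrt N)$ when $\|u\|_\infty\le C/\sqrt N$; otherwise we set them to zero. By (A10) and a union bound over $s$,

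$$
\sum_{j\ne i}u_j\,\frac{F_1(y_{ij})-M_{1,ij}}{g(\hat\varphi_i\tilde\varphi_j)}\prec\frac{d\varepsilon}{\sqrt N}=p\sqrt N\varepsilon .
$$

By Lemma A.2(2),

$$
\big|M_{1,ij}/g(\hat\varphi_i\tilde\varphi_j)-P_{ij}\big|\le L^Cp\,\big(|\hat\varphi_i-\varphi_i|+|\tilde\varphi_j-\varphi_j|\big).
$$

The Euclidean norm of these terms is $\prec p\sqrt N\varepsilon$, which proves (A9).

*Step 5: the case $\nu<1$.* By (A3) we are in the inverse case, and $d\varepsilon$ is of order $\sqrt N/\nu$. Under $\mathbb Q_i$, (R2) gives $\|nS_{-i}^{-1}-I-\kappa W^{(i)}\|\prec\sqrt{N/T}$. Since $y^{(i)}/\nu=\kappa^{-1}nS_{-i}^{-1}$, Lemma A.1 and (R5) give

$$
\|\tilde\Omega-\Omega^{(i)}\|_F\prec\sqrt N/\nu+\sqrt d\le Cd\varepsilon .
$$

Lemma A.5 transfers this bound to $\mathbb P$, so Step 2 applies. By (A5),

$$
u^\top(z-\Omega_i)=u^\top(W_i-\Omega_i)+\Big(\frac n{s_i}-1\Big)u^\top W_i-\frac{n}{\kappa s_i}\,u^\top S_{-i}^{-1}X_{-i}^\top\xi .
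$$

The first term is $\prec\sqrt p$, by Bernstein's inequality and Lemma A.5. The second is $\prec d/\sqrt{nN}\le C/\nu$. Given $\mathcal F_i$, the third is centred Gaussian with standard deviation $\prec1/\nu$. Since $1/\nu\le Cp\sqrt N\varepsilon$, (A9) holds again. □

### A.3 The lower bound

**Proof of Theorem 2.** We perturb memberships around the midpoint of an edge of the simplex, as Jin & Ke (2017) do for an observed network. The additional work is to bound what the panel reveals about one row of $W$.

*Step 1: the prior.* Let $n_1=\lfloor N/(2K)\rfloor$, and give each group $k\ge3$ exactly $n_1$ pure units. Every remaining unit $j$ receives an independent uniform sign $\sigma_j$ and the membership

$$
\pi_j=\big(\tfrac12(1+\epsilon_j\sigma_j),\ \tfrac12(1-\epsilon_j\sigma_j),\ 0,\dots,0\big).
$$

We take $\epsilon_j=1$ for $2n_1$ of these units. The others, at least $N/2$ in number, are called test units. They have $\epsilon_j=\epsilon$, where $\epsilon^2=c_1\min(1,1/J)$ and $c_1$ is small. Put $\epsilon_j=0$ for the units of groups $k\ge3$.

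With probability tending to one, every group has $N/(4K)$ pure units, and Assumption 1 holds. For all signs we have $P\succeq0$ and $P_{ij}\in[p/2,p]$, which is all that Lemma A.1 uses. Changing the sign of a test unit $i$ from $-1$ to $+1$ changes $P_{ij}$ by $p\epsilon\epsilon_j\sigma_j/2$.

Let $\mathrm{TV}_i$ be the total variation distance between the two resulting laws of the panel, with the other signs fixed. We claim that $\mathbb E\,\mathrm{TV}_i\le1/2$.

Revealing row $i$ of $A$ gives a Kullback–Leibler divergence of at most $Cd\epsilon^2$. This proves the claim when $\mu^2\ge2\ell$. It also proves the claim for every $d$ if we take $\epsilon^2=c_1/d$, which covers the last sentence of the theorem. In Steps 2–4, assume $\mu^2<2\ell$ and $d\ge L^2$.

*Step 2: removing the information in the variance of $X_i$.* Reveal $W^{(i)}$, whose law does not involve $\sigma_i$. At a cost of $o(1)$, assume that it satisfies the conclusions of Lemma A.1. Define $\Gamma$ and $\gamma$ as in Lemma A.5, so that $\|\Gamma\|\le2$. If $\gamma<1$, then given $W$,

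$$
X_i\sim\mathcal N\big(0,(1-\gamma)^{-1}I_T\big),\qquad X_{-i}=-\kappa X_iW_i^\top\Gamma+E, \tag{A11}
$$

where $E$ is independent of $X_i$ and has independent $\mathcal N(0,\Gamma)$ rows.

Let $\gamma_\pm\le C\kappa^2d$ be the mean of $\gamma$ over $W_i$ when $\sigma_i=\pm1$. Under both signs, replace $\gamma$ in (A11) by $\gamma_+$. By Pinsker's inequality, this changes each law in total variation by at most $\mathbb P(\gamma>1/2)+C\sqrt T\,\mathbb E|\gamma-\gamma_+|$. The first term is $o(1)$ by Markov's inequality.

The entries of $W_i$ are independent, lie in $[0,1]$ and have means at most $p$. Splitting the centred quadratic form into its linear, diagonal and off-diagonal parts gives

$$
\operatorname{Var}(W_i^\top\Gamma W_i)\le C\big(p\|\Gamma\,\mathbb EW_i\|^2+Np+p^2\|\Gamma\|_F^2\big)\le Cd .
$$

The off-diagonal entries of $\Gamma$ contribute at most $C\epsilon Np^2$ in absolute value to $\kappa^{-2}(\gamma_+-\gamma_-)$. The diagonal entries contribute

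$$
\tfrac12p\epsilon\sum_{j\ne i}\Gamma_{jj}\,\epsilon_j\sigma_j\,\mathbb E\omega_{ij}^2 .
$$

Since $|\Gamma_{jj}-1|\le C\kappa^2d$, replacing $\Gamma_{jj}$ by one changes this by at most $C\kappa^2d^2\le C$. The remaining expression has mean absolute value at most $p\sqrt N\le\sqrt d$ over the signs. The average cost of the replacement is therefore at most

$$
o(1)+C\mu\kappa\big(\sqrt d+\epsilon dp\big)\le o(1)+C\epsilon .
$$

Here we used $\mu\le\sqrt{2L}$, $d\ge L^2$ and $\mu p\le\sqrt{2\ell}\,e^{-\ell}\le1$.

*Step 3: reduction to independent observations.* In the modified experiment, $X_i$ is independent of $(W_i,\sigma_i)$. Given $X_i$, a sufficient statistic for $W_i$ is

$$
-\frac{\Gamma^{-1}X_{-i}^\top X_i}{\kappa\|X_i\|^2}\sim\mathcal N\Big(W_i,\ \frac{\Gamma^{-1}}{\kappa^2\|X_i\|^2}\Big).
$$

By Chebyshev's inequality, $\|X_i\|^2\le(1+C\kappa^2d)(T+15\sqrt T)$ with probability at least $0.99$. On this event, Lemma A.1 shows that the covariance above is at least $\mu_*^{-2}I$, where

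$$
\mu_*^2=(\mu^2+15\kappa\mu)(1+C\kappa\sqrt d)\le\mu^2+C\min(1,\mu^2).
$$

The inequality uses $\kappa\le\mu$ when $\mu<1$, and $\mu^2\kappa\sqrt d\le CL/\sqrt d\le C$ otherwise.

The statistic can thus be simulated from independent observations $\mu_*W_{ij}+\zeta_j$. These can in turn be simulated from $\mu_*A_{ij}+\zeta_j$: multiply by an independent copy $\omega$ of $\omega_{ij}$ and add $\mathcal N(0,1-\omega^2)$ noise.

*Step 4: the divergence.* Let $\phi_0$ and $\phi_1$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(\mu_*,1)$. Observation $j$ has density $(1-P_{ij})\phi_0+P_{ij}\phi_1\ge(\phi_0+p\phi_1)/2$. Bounding each Kullback–Leibler divergence by the chi-squared divergence, the total is at most $C\epsilon^2Np^2\mathcal I$, where

$$
\mathcal I=\int\frac{(\phi_1-\phi_0)^2}{\phi_0+p\phi_1}.
$$

If $\mu<1$, then $\mathcal I\le e^{\mu_*^2}-1\le C\mu^2$. If $\mu\ge1$, use $\phi_0+p\phi_1\ge\phi_0^\beta(p\phi_1)^{1-\beta}$ for $\beta\in[0,1]$. This gives

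$$
\mathcal I\le1+p^{\beta-1}\int\phi_1^{1+\beta}\phi_0^{-\beta}\le2p^{\beta-1}e^{\beta(1+\beta)\mu_*^2/2}.
$$

By (A1), $Np^2\mathcal I\le CJ$ in both cases. Pinsker's inequality now yields

$$
\mathbb E\,\mathrm{TV}_i\le0.01+o(1)+C\epsilon+C\epsilon\sqrt J,
$$

which is at most $1/2$ for small $c_1$.

*Step 5: from testing to estimation.* Given an estimator, let $\hat O$ be the permutation that minimizes its squared error on the pure units. It depends only on the panel and the signs of those units. After relabelling by $\hat O$, guess $\sigma_i$ by the sign of $\hat\pi_{i1}-\hat\pi_{i2}$.

Each test unit is guessed wrongly with probability at least $(1-\mathbb E\,\mathrm{TV}_i)/2\ge1/4$. So with probability at least $1/8$, at least one eighth of the guesses are wrong. Each wrong guess costs a squared error of at least $\epsilon^2/2$. The mean squared error under $\hat O$ is then at least $\epsilon^2/32$.

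Suppose that every group has $N/(4K)$ pure units. Any other permutation differs from $\hat O$ on at least that many pure units. By the triangle inequality and the choice of $\hat O$, its mean squared error is at least $1/(8K)$.

Hence, with probability at least $1/8-o(1)$ under the prior, $\Pi$ is admissible and $\mathcal L\ge c\epsilon^2$. Some admissible $\Pi$ therefore has the stated property. □

**Proof of Corollary 1.** By (2), $\log J/\log N\to x(\tau)$, where

$$
x(\tau)=\begin{cases}2\alpha-1+\tau,&\tau\le\frac23(1-\alpha),\\[1mm] \alpha-\dfrac{(2(1-\alpha)-\tau)^2}{8\tau},&\frac23(1-\alpha)\le\tau\le2(1-\alpha),\\[2mm] \alpha,&\tau\ge2(1-\alpha).\end{cases}
$$

This function is continuous, and it is strictly increasing up to $2(1-\alpha)$. Its zero lies in the first branch exactly when $\alpha\ge1/4$, and then equals $1-2\alpha$. Otherwise the zero solves $2(1-\alpha)-\tau=\sqrt{8\alpha\tau}$, which gives $\tau=2(1-\sqrt\alpha)^2$.

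Above $\tau^*(\alpha)$, the quantity $J$ grows polynomially in $N$, and Theorem 1 applies. Below it, $J\to0$, and Theorem 2 applies. □
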